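\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\va}{\vec{a}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vZ}{\vec{Z}}
\newcommand{\cq}{c_{QNN}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs for Single-Copy Training of Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum neural network (QNN) that learns from quantum data can use each sample only once. Heidari, Grama, and Szpankowski proposed a stochastic gradient method for this setting. Their main theorem bounds its excess loss after $T$ samples by $2\gamma\cq/\sqrt{T}$ under a convexity hypothesis, where $\gamma$ bounds the loss and $\cq$ counts the parameters. They derive it from a theorem stating that their gradient measurement is unbiased. This paper gives short, self-contained arguments for both results: (i) the convergence theorem follows in one paragraph, with no analysis of the algorithm, because its hypothesis forces the loss to be constant; (ii) the unbiasedness theorem is false for the circuit as printed, but holds in full generality, by the product rule and the parallelogram law, once the step at the selected perceptron is corrected; and (iii) with this correction, the same rate and constant hold under a weaker convexity hypothesis that non-constant losses can satisfy.
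\end{abstract}

\section{Introduction}

Quantum neural networks are parametrized circuits built from small gates called quantum perceptrons (QPs), and they are usually trained by gradient descent \citep{Mitarai2018,Farhi2018}. When the data are unknown quantum states, the gradient at a sample cannot be estimated by repetition, since the sample cannot be cloned and measurement disturbs it.

\citet{HGS}, abbreviated HGS below, address this problem with a randomized quantum stochastic gradient descent (QSGD) that spends one sample on one randomly chosen parameter. Their Theorem~1 states that the measured vector has mean proportional to the gradient. Their Theorem~2, the convergence guarantee announced in their abstract, combines this with a textbook bound for classical SGD.

The argument has four stages: (i) a derivative is written as a commutator; (ii) the commutator is written as a difference of two Pauli rotations; (iii) a circuit with an auxiliary qubit is expanded to show that it measures this difference; and (iv) the SGD bound is invoked. The first stage differentiates $e^{iA}$ as though $A$ commuted with its derivative, which general QPs do not satisfy. A simpler proof therefore has to close this gap as well.

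\subsection{Main Contributions}

Our Theorems~\ref{thm:gradient} and~\ref{thm:main} are numbered as in HGS. The contributions are as follows: (i) we prove the convergence theorem as stated, for the printed algorithm, by inspecting the loss on the coordinate axes (Theorem~\ref{thm:main}; this proof is independent of our other results); (ii) we prove the unbiasedness identity for any depth and bandwidth, with one copy per step and the same bound $2\gamma$ on the outcome (Theorem~\ref{thm:gradient}); and (iii) since the first proof shows the original hypothesis to be degenerate, we recover the same rate on an arbitrary region of convexity (Theorem~\ref{thm:local}). Items (ii) and (iii) concern a corrected gradient measurement. A one-qubit example shows that unbiasedness fails without a correction.

\subsection{Related Results}

For a gate generated by one Pauli string, the parameter-shift rule expresses a derivative as a difference of two expectations \citep{Mitarai2018}. A compact recent derivation is in \citet[Lemma B.9]{Shi2026}. For non-commuting generators, the simplest earlier proof we know of an identity like Theorem~\ref{thm:gradient} is that of \citet{Banchi2021}. It writes the gate as the exponential of a superoperator, differentiates by Duhamel's integral formula, applies the shift rule under the integral, and samples the integration variable. Thus the existence of an unbiased single-copy estimator is known. Other treatments use effective generators \citep{Wiersema2024} or series of nested commutators \citep{Heidari2024}.

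The work closest to our gradient measurement is \citet{Schuld2019}, and the polarization step below is their Eq.~(4). They observe that it suffices to implement $W\pm\dot W$, where $\dot W$ is the derivative of the gate $W$. For general gates, they do so by decomposing $\dot W$ into unitaries and running an interference circuit for each term. Our observation is that $\dot W$ is a contraction, so $\frac12(W\pm\dot W)$ are already operators of a measurement. This removes the decomposition and the circuit calculation, and it gives the constant $2\gamma$ at once. No commutator, integral formula, or shift rule is needed.

Single-shot SGD for variational circuits was analyzed by \citet{Sweke2020} and, on regions of convexity, by \citet{Harrow2021}. Theorem~\ref{thm:local} adopts the latter setting, and its proof is the standard telescoping argument \citep[Chapter 14]{Shalev2014}. HGS themselves caution that QNN losses are usually not convex. We have not seen it noted that their hypothesis admits only constant losses.

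\section{Model}

\subsection{Networks of Band Limited QPs}

We work in the model of HGS. A QP is a unitary $W=e^{iA}$ on at most $k$ qubits, where $A=\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}$. The sum runs over all Pauli strings on these qubits, including the identity, and the real coefficients $a_{\mathbf s}$ are trainable. Listing the QPs of all layers in order of application gives the network unitary
\[
U(\va)=W_m\cdots W_1 .
\]
The vector $\va\in\RR^{\cq}$ collects all coefficients. We index them by $r\in\{1,\dots,\cq\}$ and write $\ve_r$ for the standard basis vectors. Each $a_r$ multiplies one Pauli string in one QP. Norms are Euclidean for vectors and operator norms for matrices.

\subsection{Samples and Loss}

Samples $(\rho_t,y_t)$ are drawn independently from a distribution $D$. Each consists of one copy of a state and a label in a finite set $\mathcal Y$. The network acts on $\rho'$, which is $\rho$ padded with qubits in the state $|0\rangle$, and a fixed measurement $\{M_{\hat y}\}$ returns a prediction $\hat y$. For a loss function with $|\ell|\le\gamma$, set
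\begin{equation}\label{eq:loss}
L(\va,\rho,y)=\sum_{\hat y}\ell(y,\hat y)\tr\{M_{\hat y}U(\va)\rho'U(\va)^\dagger\},
\qquad
L(\va)=\EE_D[L(\va,\rho,y)].
\end{equation}

We use the measurement postulate in its usual form. Operators $K_b$ with $\sum_bK_b^\dagger K_b=I$ define a measurement. On a state $\omega$, outcome $b$ leaves the unnormalized state $K_b\omega K_b^\dagger$, whose trace is the probability of $b$.

\section{Quantum Stochastic Gradient Descent}

\subsection{Measuring a Derivative with One Copy}

Fix an index $r$, and let a dot denote $\partial/\partial a_r$. Let $W=e^{iA}$ be the QP containing $a_r$, so that $\dot A$ is a Pauli string and $\norm{\dot A}=1$. Run the network on the sample, replacing $W$ by the measurement with operators
\begin{equation}\label{eq:kraus}
K_{\pm1}=\tfrac12\big(W\pm\dot W\big),
\qquad
K_0=\sqrt{\tfrac12\big(I-\dot W^\dagger\dot W\big)} .
\end{equation}
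If its outcome is $b\in\{-1,0,1\}$ and the final prediction is $\hat y$, report $Z=2b\,\ell(y,\hat y)$.

\begin{lem}\label{lem:derivative}
The operators \eqref{eq:kraus} define a measurement, and $\EE[Z\mid\rho,y]=\partial L(\va,\rho,y)/\partial a_r$.
\end{lem}

\begin{proof}
Write $W=G^n$ with $G=e^{iA/n}$ unitary. The product rule, applied to $G^n$ and then to the power series of $G$, gives
\[
\norm{\dot W}\le n\norm{\dot G}\le n\sum_{j\ge1}\frac{j\norm{A}^{j-1}}{n^j\,j!}=e^{\norm{A}/n}.
\]
Letting $n\to\infty$ shows that $\norm{\dot W}\le1$, so $K_0$ is well defined. By the parallelogram law,
\[
K_{1}^\dagger K_{1}+K_{-1}^\dagger K_{-1}=\tfrac12\big(I+\dot W^\dagger\dot W\big)=I-K_0^\dagger K_0 .
\]
This proves the first claim. No other QP depends on $a_r$, so for $b=\pm1$,
\begin{equation}\label{eq:born}
\PP(b,\hat y)=\tfrac14\tr\{M_{\hat y}(U+b\dot U)\rho'(U+b\dot U)^\dagger\}.
\end{equation}
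Only the cross terms survive in the signed sum:
\begin{equation}\label{eq:polar}
\sum_b2b\,\PP(b,\hat y)
=\tr\{M_{\hat y}(\dot U\rho'U^\dagger+U\rho'\dot U^\dagger)\}
=\frac{\partial}{\partial a_r}\tr\{M_{\hat y}U\rho'U^\dagger\}.
\end{equation}
Multiply by $\ell(y,\hat y)$ and sum over $\hat y$.
\end{proof}

\paragraph{From one derivative to the gradient:}
Following HGS, we choose the index at random. Algorithm~\ref{alg:qsgd} also allows the Euclidean projection $\Pi_{\mathcal C}$ onto a closed convex set $\mathcal C$. Taking $\mathcal C=\RR^{\cq}$ gives their update rule.

\begin{algorithm}[ht]
\caption{Randomized QSGD with the corrected measurement}\label{alg:qsgd}
\DontPrintSemicolon
\KwIn{Samples $\{(\rho_t,y_t)\}_{t=1}^T$, step size $\eta$, set $\mathcal C$, starting point $\va^{(1)}\in\mathcal C$}
\For{$t=1$ to $T$}{
Draw $r$ uniformly from $\{1,\dots,\cq\}$.\;
Run the network with parameters $\va^{(t)}$ on $\rho_t$, using \eqref{eq:kraus} in place of the QP containing $a_r$.\;
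From the outcomes $(b,\hat y)$, form $\vZ_t=2b\,\ell(y_t,\hat y)\,\ve_r$.\;
Set $\va^{(t+1)}=\Pi_{\mathcal C}(\va^{(t)}-\eta\vZ_t)$.\;
}
\Return $\va_{ave}=\frac1T\sum_{t=1}^T\va^{(t)}$
\end{algorithm}

\begin{theorem}\label{thm:gradient}
For every QNN, the vectors in Algorithm~\ref{alg:qsgd} satisfy $\norm{\vZ_t}\le2\gamma$ and
\[
\EE[\vZ_t\mid\va^{(t)},\rho_t,y_t]=\frac1{\cq}\nabla L(\va^{(t)},\rho_t,y_t).
\]
\end{theorem}

\begin{proof}
The bound follows from $|b|\le1$ and $|\ell|\le\gamma$. Each $r$ has probability $1/\cq$, and given $r$, the mean is $(\partial L/\partial a_r)\,\ve_r$ by Lemma~\ref{lem:derivative}.
\end{proof}

\section{Discussion and Analysis}

\subsection{The Convergence Theorem}

We now prove the main theorem of HGS. They assume convexity in $\va$ ``with $\norm{\va}=1$,'' whereas the SGD bound they cite concerns convex functions on the whole space. We assume convexity only on the unit ball. Remark~\ref{rem:sphere} covers the reading in which it is assumed only on the sphere.

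\begin{theorem}\label{thm:main}
Let $|\ell|\le\gamma$, and let $L(\cdot,\rho,y)$ be convex on the closed unit ball for every $(\rho,y)$. Let $\va^*$ minimize $L$ subject to $\norm{\va}=1$. Run randomized QSGD, either as printed in HGS or as in Algorithm~\ref{alg:qsgd}, for $T$ steps with $\eta=1/(2\gamma\sqrt T)$. Then
\[
\EE[L(\va_{ave},\rho,y)]-L(\va^*)\le\frac{2\gamma\cq}{\sqrt T},
\]
where the expectation is over the run and a fresh sample $(\rho,y)\sim D$. In fact, the left side is zero.
\end{theorem}

\begin{proof}
It suffices to show that each $f=L(\cdot,\rho,y)$ is constant. On the $r$th coordinate axis, the network is $U(x\ve_r)=I\cos x+i\sigma\sin x$ for a Pauli string $\sigma$. Hence \eqref{eq:loss} gives
\[
f(x\ve_r)=\alpha+\beta\cos(2x-\varphi)
\]
for some real $\alpha,\beta,\varphi$. If $\beta\ne0$, the second derivative changes sign on every interval longer than $\pi/2$. Convexity on $[-1,1]$ therefore forces $\beta=0$, so $f(\pm\ve_r)=f(0)$ for all $r$. By convexity, $f\le f(0)$ on the convex hull $Q$ of the points $\pm\ve_r$. For $\va\in Q$, convexity also gives $f(\va)\ge2f(0)-f(-\va)\ge f(0)$. Thus $f$ is constant on $Q$, which is a neighborhood of $0$. Since $f$ is real analytic, it is constant on $\RR^{\cq}$.
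\end{proof}

\begin{remark}\label{rem:sphere}
Suppose instead that $f$ is convex along the great circles of the unit sphere. Periodic convex functions are constant, so $f$ is constant on the sphere. The identity coefficient of a QP changes only a global phase, and adjusting it moves any point of the ball to the sphere. So $f$ is constant on the ball, and Theorem~\ref{thm:main} applies.
\end{remark}

\subsection{Convergence on a Region of Convexity}

The preceding proof shows that Theorem~\ref{thm:main} applies only when there is nothing to learn. The next result gives the intended rate without this defect. Its case $\mathcal C=\RR^{\cq}$, $\va^{(1)}=0$, $B=1$ has exactly the step size and bound of HGS.

\begin{theorem}\label{thm:local}
Let $|\ell|\le\gamma$, and let $L(\va)$ be convex on a closed convex set $\mathcal C$. Let $B>0$, and let $\va^*\in\mathcal C$ satisfy $\norm{\va^{(1)}-\va^*}\le B$. Then Algorithm~\ref{alg:qsgd} with $\eta=B/(2\gamma\sqrt T)$ achieves
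\[
\EE[L(\va_{ave})]-L(\va^*)\le\frac{2\gamma\cq B}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gradient}, the per-sample gradients are uniformly bounded, so $\nabla$ commutes with $\EE_D$. The $t$th sample is independent of $\va^{(t)}$, and hence $\EE[\vZ_t\mid\va^{(t)}]=\nabla L(\va^{(t)})/\cq$. With $\delta_t=\EE\norm{\va^{(t)}-\va^*}^2$,
\begin{align*}
\delta_{t+1}
&\stackrel{(a)}{\le}\delta_t-2\eta\,\EE\langle\vZ_t,\va^{(t)}-\va^*\rangle+4\gamma^2\eta^2\\
&\stackrel{(b)}{\le}\delta_t-\frac{2\eta}{\cq}\,\EE\big[L(\va^{(t)})-L(\va^*)\big]+\frac{B^2}{T}.
\end{align*}
Step (a) uses $\norm{\vZ_t}\le2\gamma$ and the fact that $\Pi_{\mathcal C}$ does not increase the distance to $\va^*$. Step (b) uses the conditional mean above and convexity. Summing over $t$, with $\delta_1\le B^2$ and $\delta_{T+1}\ge0$, and applying Jensen's inequality gives
\[
\EE[L(\va_{ave})]-L(\va^*)\le\frac{\cq}{2\eta T}\cdot2B^2=\frac{2\gamma\cq B}{\sqrt T}.\qedhere
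\]
\end{proof}

\subsection{Comparison with the Original Circuit}

The remaining material is not needed for the proofs above. When $\sigma=\dot A$ commutes with $A$, we have $\dot W=i\sigma W$, and \eqref{eq:kraus} becomes
\[
K_{\pm1}=\tfrac1{\sqrt2}\,e^{\pm i\pi\sigma/4}W,\qquad K_0=0 .
\]
This is the circuit of Lemma~1 in HGS, whose auxiliary qubit acts as a fair coin. The reported value differs by a sign: they assign $-2\ell$ to the rotation $e^{+i\pi\sigma/4}$, whereas \eqref{eq:polar} requires $+2\ell$.

In general, \eqref{eq:kraus} can be realized by one gate on the qubits of the selected QP and two auxiliary qubits that record $b$. Finding this gate is a classical computation with matrices of dimension $O(2^k)$, independent of the sample and of the size of the network. The rule of \citet{Banchi2021} avoids this computation, which matters for large $k$. HGS typically take $k=2$.

\begin{remark}
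The auxiliary qubits can be dispensed with. Differentiating $WW^\dagger=I$ shows that the effective generator $H=-i\dot WW^\dagger$ is Hermitian, and $\norm H=\norm{\dot W}\le1$. Draw $\tau$ uniformly from $[-1,1]$ and put $R=\sgn(H-\tau I)$. Then $R^2=I$ almost surely, and $\EE[R]=H$ because $\EE[\sgn(\lambda-\tau)]=\lambda$ for $|\lambda|\le1$. Draw a fair sign $b$ and replace $W$ by the unitary
\[
e^{ib\pi R/4}W=\tfrac1{\sqrt2}(W+b\,iRW).
\]
Given $\tau$, equation \eqref{eq:born} holds with $iRW$ in place of the factor $\dot W$ in $\dot U$. The cross terms are real-linear in this factor, whose mean is $\dot W$, so \eqref{eq:polar} holds after averaging over $\tau$. Theorems~\ref{thm:gradient} and~\ref{thm:local} therefore also hold when the only change to the network is one extra gate on $k$ qubits.
\end{remark}

\subsection{A One-Qubit Example}

Take a single QP $W=\exp\{i\sum_{s=0}^3a_s\sigma^s\}$, where $\sigma^0=I$ and $\sigma^1,\sigma^2,\sigma^3$ are the Pauli $X,Y,Z$ matrices. Let the sample always be $\rho=|0\rangle\langle0|$ with $y=1$, measure in the computational basis, and use the 0-1 loss. With $\theta=(a_1^2+a_2^2+a_3^2)^{1/2}$,
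\[
L(\va)=1-(a_1^2+a_2^2)\frac{\sin^2\theta}{\theta^2}
=\cos^2\theta+a_3^2\,\frac{\sin^2\theta}{\theta^2}.
\]

\paragraph{The printed measurement is biased:}
To measure $\partial L/\partial a_3$, HGS apply $e^{\pm i\pi\sigma^3/4}$ either to the input of the QP (their Algorithm~1) or to its output (their Lemma~1). These rotations commute with $\rho$ and with the readout. In both cases the prediction is independent of the sign, so the reported value has mean zero. However, $\sin^2\theta/\theta^2$ has negative derivative on $(0,\pi)$, so $\partial L/\partial a_3\ne0$ whenever $a_1a_3\ne0$ and $\theta<\pi$. These conditions hold almost surely under their uniform initialization on $[-1,1]^4$. Their Theorem~1 thus fails at the first step, even after the sign is corrected.

\paragraph{Theorem~\ref{thm:local} covers non-constant losses:}
At $(a_1,a_2,a_3)=(\theta,0,0)$, the Hessian of $L$ in these three variables is diagonal, with entries
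\[
-2\cos2\theta,\qquad-\frac{\sin2\theta}{\theta},\qquad-\frac{\sin2\theta}{\theta}+\frac{2\sin^2\theta}{\theta^2}.
\]
All three are positive at $\theta=2\pi/3$. Since $L$ does not depend on $a_0$, it is convex and non-constant on a small ball in $\RR^4$ centered at $(0,2\pi/3,0,0)$.

\section*{Concluding Remarks}

The convergence theorem of HGS holds as stated because a QNN loss that is convex on the unit ball is constant. Their idea of training with one copy per step remains valid beyond this case, once the gradient measurement is corrected. The derivative of a QP is a contraction, so half the sum and half the difference of the QP and its derivative belong to a single measurement. The product rule then gives unbiasedness, and the intended rate follows on every region of convexity.

\begin{thebibliography}{99}

\bibitem[Banchi and Crooks(2021)]{Banchi2021}
Banchi, L.; and Crooks, G.~E. 2021. Measuring Analytic Gradients of General Quantum Evolution with the Stochastic Parameter Shift Rule. \emph{Quantum} 5: 386. arXiv:2005.10299.

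\bibitem[Farhi and Neven(2018)]{Farhi2018}
Farhi, E.; and Neven, H. 2018. Classification with Quantum Neural Networks on Near Term Processors. arXiv:1802.06002.

\bibitem[Heidari, Grama, and Szpankowski(2022)]{HGS}
Heidari, M.; Grama, A.; and Szpankowski, W. 2022. Toward Physically Realizable Quantum Neural Networks. In \emph{Proceedings of AAAI}. arXiv:2203.12092.

\bibitem[Heidari, Mozakka, and Szpankowski(2024)]{Heidari2024}
Heidari, M.; Mozakka, M.; and Szpankowski, W. 2024. Efficient Gradient Estimation for Parameterized Quantum Systems with Lie Algebraic Symmetries. arXiv:2404.05108.

\bibitem[Harrow and Napp(2021)]{Harrow2021}
Harrow, A.; and Napp, J. 2021. Low-Depth Gradient Measurements Can Improve Convergence in Variational Hybrid Quantum-Classical Algorithms. \emph{Physical Review Letters} 126: 140502. arXiv:1901.05374.

\bibitem[Mitarai et~al.(2018)]{Mitarai2018}
Mitarai, K.; Negoro, M.; Kitagawa, M.; and Fujii, K. 2018. Quantum Circuit Learning. \emph{Physical Review A} 98: 032309. arXiv:1803.00745.

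\bibitem[Schuld et~al.(2019)]{Schuld2019}
Schuld, M.; Bergholm, V.; Gogolin, C.; Izaac, J.; and Killoran, N. 2019. Evaluating Analytic Gradients on Quantum Hardware. \emph{Physical Review A} 99: 032331. arXiv:1811.11184.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{Shalev2014}
Shalev-Shwartz, S.; and Ben-David, S. 2014. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press.

\bibitem[Shi, Liu, and Peng(2026)]{Shi2026}
Shi, Y.; Liu, P.; and Peng, Y. 2026. Analog Quantum Experiments Meet Automatic Differentiation -- from Programs to Atoms. arXiv:2610.36167.

\bibitem[Sweke et~al.(2020)]{Sweke2020}
Sweke, R.; Wilde, F.; Meyer, J.; Schuld, M.; Faehrmann, P.~K.; Meynard-Piganeau, B.; and Eisert, J. 2020. Stochastic Gradient Descent for Hybrid Quantum-Classical Optimization. \emph{Quantum} 4: 314. arXiv:1910.01155.

\bibitem[Wiersema et~al.(2024)]{Wiersema2024}
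Wiersema, R.; Lewis, D.; Wierichs, D.; Carrasquilla, J.; and Killoran, N. 2024. Here Comes the SU(N): Multivariate Quantum Gates and Gradients. \emph{Quantum} 8: 1275. arXiv:2303.11355.

\end{thebibliography}
\end{document}
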